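# THE NUMBER OF LINEAR DISCRIMINANT FUNCTIONS NEEDED FOR MINIMAX DISCRIMINATION AMONG SEVERAL POPULATIONS WITH GIVEN MEANS AND COVARIANCES

Claude

*Autonomous unpublished manuscript*

**1.** Let $k\ge 2$ populations have prior probabilities $\pi_i>0$. Of the $i$-th population we know only that its distribution lies in the family $\mathcal F_i$ of all distributions on $R^p$ with mean $\mu_i$ and positive definite covariance matrix $\Sigma_i$. We call these data a *problem*; the dimension $p$ is arbitrary. A randomized rule $\phi=(\phi_1,\dots,\phi_k)$ consists of non-negative measurable functions with sum 1. Its error probability under $F=(F_1,\dots,F_k)\in\mathcal F=\prod_i\mathcal F_i$ is

$$e(\phi,F)=\sum_{i=1}^k\pi_i\int(1-\phi_i)\,dF_i. \tag{1.1}$$

For a matrix $B$ with $p$ columns, let $\Phi_B$ be the set of rules that depend on the observation $x$ only through $Bx$. We call the components of $Bx$ *linear discriminant functions*. The rule may combine them in any way. Put

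$$v=\inf_\phi\sup_{F\in\mathcal F}e(\phi,F),\qquad v_d=\inf_{\operatorname{rank}B\le d}\ \inf_{\phi\in\Phi_B}\ \sup_{F\in\mathcal F}e(\phi,F). \tag{1.2}$$

For $k=2$, the minimax rule found by Isii and Taga [9] can be taken to depend on a single function $b'x$, however different $\Sigma_1$ and $\Sigma_2$ are. Thus $v_1=v$. For $k$ populations one might expect $k-1$ functions to suffice, as in classical discriminant analysis, or at worst one function for each pair.

This paper shows that both guesses are wrong for every $k\ge3$. The least $d$ such that $v_d=v$ in every problem is

$$D_k=(k-2)2^{k-1}+1, \tag{1.3}$$

that is, $1,5,17,49,129,\dots$ for $k=2,3,4,5,6,\dots$. We also show that, for fixed $\varepsilon>0$ and $k\to\infty$, the least $d$ such that $v_d\le(1+\varepsilon)v$ in every problem has exact order $k^{1+\lceil1/\varepsilon\rceil}$.

**2.** We begin with a routine consequence of duality for moment problems. Let $\mathcal G$ be the set of $k$-tuples $g=(g_1,\dots,g_k)$ of polynomials of degree at most two such that

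$$\sum_{i\in S}g_i(x)\ge|S|-1\qquad\text{for all }x\text{ and all non-empty }S\subseteq\{1,\dots,k\}. \tag{2.1}$$

In particular each $g_i$ is non-negative, hence convex. Let $\mathcal G_B$ consist of those $g\in\mathcal G$ which are functions of $Bx$, and let $\mathcal G_d$ be the union of the $\mathcal G_B$ with $\operatorname{rank}B\le d$. The quantity $J(g)=\sum_i\pi_i\int g_i\,dF_i$ is the same for all $F\in\mathcal F$.

**Lemma** *For every $B$,*

$$\min_{\phi\in\Phi_B}\sup_{F\in\mathcal F}e(\phi,F)=\sup_{F\in\mathcal F}\inf_{\phi\in\Phi_B}e(\phi,F)=\min_{g\in\mathcal G_B}J(g). \tag{2.2}$$

*The set $\mathcal G_d$ is closed, and $v_d=\min_{\mathcal G_d}J$. This value lies in $(0,1]$ and is continuous in the means and covariance matrices.*

By (2.2), the lower bounds below remain valid if the true distributions are revealed to the statistician once $B$ has been chosen.

**Theorem 1** (i) *In every problem with $k$ populations, some minimax rule depends on at most $D_k$ linear discriminant functions.*

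(ii) *For any positive priors and any $p\ge D_k$, there is a non-empty open set of means and positive definite covariance matrices for which $v_{D_k-1}>v$.*

The next theorem measures the loss when fewer functions are used. Put

$$D_{k,s}=\sum_{j=2}^s(j-1)\binom kj\qquad(1\le s\le k),$$

so that $D_{k,1}=0$, $D_{k,2}=\binom k2$ and $D_{k,k}=D_k$.

**Theorem 2** (i) *If $1\le s\le k$ and $d\ge D_{k,s}$, then in every problem*

$$v_d\le v+\frac1s-\frac1k,\qquad\text{and, when }s\ge2,\qquad v_d\le\frac{1-1/k}{1-1/s}\,v. \tag{2.3}$$

(ii) *Let $s<k$ and $q$ be positive integers, and let $d\le sq^{s+1}$. For any $0<\theta\le1$ and $\delta>0$ there is a problem, with equal priors and $p\le s\binom{k}{s+1}+k$, in which*

$$v\le\theta\Big(1-\frac1s\Big)+\delta,\qquad v_d\ge\theta\Big(1-\frac{2q}k\Big)-\delta. \tag{2.4}$$

(iii) *If $d<\binom k2$, then for any $\delta>0$ there is a problem with equal priors in which $v\le\delta$ and $v_d\ge1/k-\delta$.*

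The parameter $\theta$ shows that the relative loss also occurs in problems whose minimax error is small.

**Corollary** (i) *Let $d(k,\varepsilon)$ be the least $d$ such that $v_d\le(1+\varepsilon)v$ in every problem with $k$ populations. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $k$,*

$$c_\varepsilon\,k^{1+\lceil1/\varepsilon\rceil}\le d(k,\varepsilon)\le k^{1+\lceil1/\varepsilon\rceil}.$$

*If $\varepsilon\ge1$, then $d(k,\varepsilon)=\binom k2$ for every $k$.*

(ii) *Fix a real $\alpha\ge1$ and let $d=\lfloor k^\alpha\rfloor$. The supremum of $v_d-v$ over all problems with $k$ populations tends to $1/\lfloor\alpha\rfloor$ as $k\to\infty$.*

The lower bounds concern the least favourable means and covariance matrices. When all $\Sigma_i$ are equal, $k-1$ functions suffice, as noted at the end of Section 4.

For $k=2$, Theorem 1 (i) is contained in [9], which extends the univariate result of Chernoff [4]. Lanckriet et al. [10] studied the best hyperplane for two populations under the same information. For several univariate populations, Frigyik and Gupta [5] bounded the worst Bayes error from below by giving all the distributions a common atom. Section 4 uses one common atom for each subset of the populations.

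Linear feature selection has been studied chiefly for normal populations; see Guseman, Peters and Walker [7]. There no analogue of Theorem 1 (i) holds, as the pair $N(0,I)$, $N(0,2I)$ shows. Reboredo et al. [11] proved that $k-1$ measurements make the error vanish in the low-noise limit for centred normal populations on generic subspaces of equal dimension. That $\binom k2$ directions preserve pairwise separation of convex classes is noted by Bandeira, Mixon and Recht [1]. The Lemma rests on ideas of Isii [8], in the semidefinite form familiar from Bertsimas and Popescu [2]. Splitting the overlap among subsets of classes, and truncating to small subsets, also appear in the work of García Trillos et al. [6] on adversarial classification. I know of no earlier determination of the numbers in Theorem 1 or the Corollary for $k\ge3$.

**3.** This section treats the programming problem and the upper bounds.

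*Proof of the Lemma.* First let $B=I$. Write $\hat x=(1,x')'$ and $g_i(x)=\hat x'C_i\hat x$ with $C_i$ symmetric. Let $E=\operatorname{diag}(1,0,\dots,0)$ and $W_i=\pi_i\int\hat x\hat x'\,dF_i$. Then (2.1) says that $\sum_{i\in S}C_i\succeq(|S|-1)E$, and $J(g)=\sum_i\operatorname{tr}W_iC_i$. Since $W_i\succ0$ and $C_i\succeq0$, the sets $\{g\in\mathcal G:J(g)\le c\}$ are compact.

For $g\in\mathcal G$, apply (2.1) to $S=\{i:g_i(x)<1\}$ to obtain $\sum_i(1-g_i)^+\le1$. Hence

$$\phi_i=(1-g_i)^++\frac1k\Big(1-\sum_j(1-g_j)^+\Big)$$

is a rule. It satisfies $1-\phi_i\le g_i$, so $\sup_Fe(\phi,F)\le J(g)$.

The point $C_i=2I$ is strictly feasible. A strictly feasible semidefinite program has the same value as its dual [12], so

$$\min_{\mathcal G}J=\sup\Big\{\sum_S(|S|-1)\operatorname{tr}EZ_S:\ Z_S\succeq0,\ \sum_{S\ni i}Z_S=W_i\text{ for all }i\Big\}.$$

The dual has a feasible point with every $Z_S\succ0$: take a small multiple of $I$ when $|S|\ge2$ and solve for the singletons. By convexity the supremum may be restricted to such points. Each $Z_S\succ0$ equals $\int\hat x\hat x'\,d\nu_S$ for a positive multiple $\nu_S$ of a normal distribution. Then $F_i=\pi_i^{-1}\sum_{S\ni i}\nu_S$ lies in $\mathcal F_i$, and every rule satisfies

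$$e(\phi,F)=\sum_S\int\sum_{i\in S}(1-\phi_i)\,d\nu_S\ge\sum_S(|S|-1)\operatorname{tr}EZ_S.$$

This proves (2.2) for $B=I$.

A general $B$ may be assumed to have independent rows. We apply the case just proved, which is also valid in dimension zero, to $y=Bx$. For this we need that every distribution of $y$ with mean $B\mu_i$ and covariance matrix $B\Sigma_iB'$ arises from a member of $\mathcal F_i$. Put $K_i=\Sigma_iB'(B\Sigma_iB')^{-1}$ and take $x=\mu_i+K_i(y-B\mu_i)+\xi$, with $\xi\sim N(0,\Sigma_i-K_iB\Sigma_i)$ independent of $y$. Then $Bx=y$, and $x$ has the required moments.

Let $A_i\succeq0$ be the matrix of the quadratic part of $g_i$. Being non-negative, $g_i$ is constant along a direction $z$ exactly when $A_iz=0$. Thus

$$\mathcal G_d=\{g\in\mathcal G:\operatorname{rank}(A_1+\dots+A_k)\le d\}.$$

This set is closed, contains $(1,\dots,1)$ and does not contain $0$. So $J$ attains its minimum on it, with value in $(0,1]$. Finally, replacing each $W_i$ by a matrix between $(1-\delta)W_i$ and $(1+\delta)W_i$ changes every $J(g)$ by a factor between $1-\delta$ and $1+\delta$. This gives continuity. ∎

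*Proof of Theorem 1 (i) and Theorem 2 (i).* Take $g\in\mathcal G$ with $J(g)=v$. For each $S$ with $2\le|S|\le s$, let $x^S$ minimize the non-negative quadratic $\sum_{i\in S}g_i$, and put $b_{i,S}=\nabla g_i(x^S)$ for $i\in S$. Then $\sum_{i\in S}b_{i,S}=0$, so all these vectors together span a space of dimension at most $D_{k,s}$. Let $N$ be its orthogonal complement, and define

$$h_i(x)=\min_{z\in N}g_i(x+z).$$

Each $h_i$ is a polynomial of degree at most two, is constant along $N$, and satisfies $0\le h_i\le g_i$. Since $b_{i,S}\perp N$, convexity of $g_i$ gives

$$h_i(x)\ge g_i(x^S)+b_{i,S}'(x-x^S)\qquad(i\in S).$$

Summing over $i\in S$, we see that $h$ satisfies (2.1) whenever $|S|\le s$. For $s=k$ this proves Theorem 1 (i).

If $|T|>s$, averaging over the $s$-element subsets of $T$ gives $\sum_{i\in T}h_i\ge|T|(1-1/s)$. Now add $1/s-1/k$ to every $h_i$ or, if $s\ge2$, multiply every $h_i$ by $(1-1/k)/(1-1/s)$. In either case the sum over $T$ becomes at least $|T|(1-1/k)\ge|T|-1$. The new tuple therefore lies in $\mathcal G_d$, and (2.3) follows. ∎

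**4.** For Theorem 1 (ii) we construct a problem in which every inequality (2.1) is attained, and in which these contacts determine the minimizer of $J$. The construction uses the events "$i$ comes first in $S$" for a random ordering, which are familiar from the theory of choice of Block and Marschak [3].

*Proof of Theorem 1 (ii).* Let $\mathcal S$ be the family of subsets of $\{1,\dots,k\}$ with at least two elements. Let $\Omega$ be the set of the $k!$ orderings of $\{1,\dots,k\}$, with uniform probability. For $i\in S$, let $u_{i,S}\in L^2(\Omega)$ be the indicator of the event that $i$ is *not* the first element of $S$. In particular $u_{i,\{i\}}=0$.

Fix $i$, and for $j\ne i$ let $t_j$ be the indicator that $j$ comes after $i$. The vector $(t_j)$ takes every value in $\{0,1\}^{k-1}$, and $u_{i,S}=1-\prod_{j\in S\setminus\{i\}}t_j$. Distinct multilinear monomials are linearly independent on the cube. Hence the functions $u_{i,S}$ with $i\in S\in\mathcal S$ form a basis of their span, which we call $H_i$.

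Let $H=H_1\oplus\dots\oplus H_k$, with points $x=(x_1,\dots,x_k)$. For $S\in\mathcal S$, let $y_S\in H$ have $i$-th component $u_{i,S}$ if $i\in S$, and $0$ otherwise. The basis property gives:

(a) If the $i$-th component of $\sum_{T\in\mathcal S}a_Ty_T$ vanishes, then $a_T=0$ for every $T\ni i$.

An element which is not first in $T$ is not first in any larger set, and exactly $|T|-1$ elements of $T$ are not first in $T$. This gives:

(b) $\langle y_S,y_T\rangle=|T|-1$ whenever $T\subseteq S$.

*The sample space.* Put

$$X=\{x\in H:\langle x,y_T\rangle=|T|-1\text{ for all }T\in\mathcal S\}. \tag{4.1}$$

By (a) the $y_T$ are independent. So $X$ is an affine space of dimension $\sum_{S\in\mathcal S}|S|-|\mathcal S|=D_k$, which we identify with $R^{D_k}$.

For each non-empty $S$ there is a point $x^S\in X$ with $x^S_i=u_{i,S}$ for all $i\in S$. Indeed, the equations (4.1) with $T\subseteq S$ then hold by (b). The other equations can be solved for the components $x_i$, $i\notin S$, because by (a) the projections of the vectors $y_T$, $T\not\subseteq S$, on $\bigoplus_{i\notin S}H_i$ are independent. In particular $L_i=\{x\in X:x_i=0\}$ is non-empty. An affine function on $X$ which vanishes on $L_i$ is therefore a linear function of $x_i$.

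*The populations.* Choose $w>0$ so small that all the numbers $r_i=\pi_i-(2^{k-1}-1)w$ are positive. Let $G_i$ be a normal distribution with support $L_i$, and let $\mu_i,\Sigma_i$ be the mean and covariance matrix of

$$F_i^*=\frac1{\pi_i}\Big(w\sum_{S\in\mathcal S,\ S\ni i}\delta_{x^S}+r_iG_i\Big),$$

where $\delta_x$ is the unit mass at $x$. An affine function vanishing on the support of $F_i^*$ is a linear function of $x_i$ which vanishes on a basis of $H_i$, and so is zero. Hence $\Sigma_i$ is positive definite.

For every $g\in\mathcal G$,

$$J(g)=w\sum_{S\in\mathcal S}\sum_{i\in S}g_i(x^S)+\sum_ir_i\int g_i\,dG_i\ \ge\ wD_k. \tag{4.2}$$

Put $g_i^*(x)=\|x_i\|^2$. For $x\in X$ and $S\in\mathcal S$, the Schwarz inequality and (b) give

$$(|S|-1)^2=\langle x,y_S\rangle^2\le(|S|-1)\sum_{i\in S}g_i^*(x),$$

with equality at $x^S$. Also $g_i^*$ vanishes on $L_i$. Thus $g^*\in\mathcal G$ and $v=J(g^*)=wD_k$.

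*Uniqueness of the minimizer.* Suppose that $g\in\mathcal G$ gives equality in (4.2). Then $g_i$ vanishes on $L_i$. As $g_i$ is a sum of squares of affine functions, it follows that $g_i(x)=\langle Q_ix_i,x_i\rangle$ for a self-adjoint operator $Q_i$ on $H_i$. Let $Q=Q_1\oplus\dots\oplus Q_k$.

For each $S\in\mathcal S$, the function $\sum_{i\in S}\langle Q_ix_i,x_i\rangle$ attains its minimum over $X$ at $x^S$, with value $|S|-1=\|y_S\|^2$. Hence

$$\langle(Q-I)y_S,y_S\rangle=0. \tag{4.3}$$

Its gradient in $H$ at $x^S$ is $2Qy_S$. This vector is normal to $X$, so it is a combination of the $y_T$. Its components outside $S$ vanish, so by (a)

$$(Q-I)y_S\in\operatorname{span}\{y_T:T\in\mathcal S,\ T\subseteq S\}. \tag{4.4}$$

We show by induction on $|S|$ that $(Q-I)y_S=0$. For $T\in\mathcal S$ properly contained in $S$, the induction hypothesis gives

$$\langle(Q-I)y_S,y_T\rangle=\langle y_S,(Q-I)y_T\rangle=0.$$

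Together with (4.3), this makes $(Q-I)y_S$ orthogonal to the space in (4.4), so it is zero. Therefore $Q_i$ fixes every basis vector $u_{i,S}$, and $g=g^*$.

The function $\sum_ig_i^*(x)=\|x\|^2$ is strictly convex on $X$, so $g^*\notin\mathcal G_{D_k-1}$. Since $J$ attains its minimum on $\mathcal G_{D_k-1}$, we obtain $v_{D_k-1}>v$.

If $p>D_k$, adjoin coordinates $z$ which in every population have mean $0$ and covariance matrix $I$ and are uncorrelated with $x$. We may compute $J$ with $z$ independent of $x$. By Jensen's inequality, replacing $g(x,z)$ by $g(x,0)$ then does not increase $J$, and this replacement preserves $\mathcal G_d$. So $v$ and all $v_d$ are unchanged. By the Lemma, the inequality $v_{D_k-1}>v$ persists in a neighbourhood of these means and covariance matrices. ∎

The argument with Jensen's inequality also gives $v_{k-1}=v$ when all $\Sigma_i$ are equal. After an affine change of variables, $\Sigma_i=I$ and the means vanish outside the first $k-1$ coordinates.

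**5.** For the remaining lower bounds we spread the populations along affine subspaces, no $s+1$ of which have a common point. We show that after any projection of low rank, the subspaces can be divided into few groups, each having a common point.

*Proof of Theorem 2 (ii) and (iii).* First let $\theta=1$. In this proof $S$ ranges over the $(s+1)$-element subsets of $\{1,\dots,k\}$. Take the sample space

$$X=\Big\{x=(x_{i,S})_{i\in S}:\ \sum_{i\in S}x_{i,S}=1\text{ for every }S\Big\},$$

of dimension $p=s\binom k{s+1}$, and let $V$ be its space of directions. Write $x_i=(x_{i,S})_{S\ni i}$. The affine subspace $L_i=\{x\in X:x_i=0\}$ is non-empty. Let $P_i$ be the orthogonal projection of $V$ on the space of directions of $L_i$. For $\sigma>0$ and $\tau\ge0$, take

$$\pi_i=1/k,\qquad\mu_i\in L_i,\qquad\Sigma_i=\sigma I+\tau P_i,$$

and denote the corresponding functional $J$ by $J_\tau$.

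*An upper bound for $v$.* Consider the polynomials $1-1/s+k(s+1)\|x_i\|^2$. Their constant terms ensure (2.1) for sets of at most $s$ elements. A larger set contains some $S$, and $\sum_{i\in S}x_{i,S}^2\ge1/(s+1)$, so (2.1) holds for it too. The expectation of $\|x_i\|^2$ in the $i$-th population is at most $p\sigma$. We can therefore fix $\sigma$ so that $v\le1-1/s+\delta$ for all $\tau$.

*Passage to the limit.* Let $g^\tau$ minimize $J_\tau$ on $\mathcal G_d$, and let $A_i^\tau$ be the matrix of the quadratic part of $g_i^\tau$. Then

$$1\ge v_d=J_0(g^\tau)+\frac\tau k\sum_i\operatorname{tr}P_iA_i^\tau.$$

The sublevel sets of $J_0$ in $\mathcal G_d$ are compact. So along some sequence $\tau\to\infty$ the $g^\tau$ converge to a tuple $g\in\mathcal G_d$, whose matrices satisfy $A_iP_i=0$. Along this sequence, by convexity of the $g_i$,

$$\liminf v_d\ge J_0(g)\ge\frac1k\sum_ig_i(\mu_i). \tag{5.1}$$

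The kernel $N\subseteq V$ of $\sum_iA_i$ has codimension at most $d$, and $g_i$ is constant on $L_i+N$. By (2.1),

$$\bigcap_{i\in T}(L_i+N)\ne\emptyset\quad\Longrightarrow\quad\sum_{i\in T}g_i(\mu_i)\ge|T|-1. \tag{5.2}$$

*The sets with empty intersection.* We claim that there is a family $\mathcal P$ of at most $d/s$ sets $S$ such that every $T$ with $\bigcap_{i\in T}(L_i+N)=\emptyset$ contains a member of $\mathcal P$. Define the vector space

$$\mathcal A=\Big\{a=(a_S):\ \sum_{S\ni i}a_Sz_{i,S}=0\text{ for all }z\in N\text{ and all }i\Big\}.$$

To $(a^{(1)},\dots,a^{(s)})\in\mathcal A^s$ associate the linear functional

$$z\mapsto\sum_S\sum_{i\in S}\Big(\sum_{m=1}^sa_S^{(m)}\,i^m\Big)z_{i,S}$$

on $V$. It vanishes on $N$. Suppose that it vanishes on all of $V$. Then, for each $S$, the polynomial $\sum_{m=1}^sa_S^{(m)}t^m$ takes the same value at the $s+1$ points of $S$, so it is constant and its coefficients are zero. The association is thus injective, and $s\dim\mathcal A\le d$. Choose for $\mathcal P$ a set of $\dim\mathcal A$ coordinates whose values determine the elements of $\mathcal A$.

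Now let $\bigcap_{i\in T}(L_i+N)=\emptyset$. An inconsistent system of linear equations has a combination reading $0=1$. So there are affine functions $\ell_i$ on $X$, vanishing on $L_i+N$, with $\sum_{i\in T}\ell_i\equiv1$. Since $\ell_i$ vanishes on $L_i$, we can write $\ell_i=\sum_{S\ni i}a_{i,S}x_{i,S}$. Put $a_{i,S}=0$ for $i\notin T$.

As $\sum_S\sum_{i\in S}a_{i,S}x_{i,S}\equiv1$ on $X$, the coefficients $a_{i,S}$, $i\in S$, have a common value $a_S$, and $\sum_Sa_S=1$. The vector $a$ is therefore a non-zero element of $\mathcal A$, and $a_S=0$ unless $S\subseteq T$. Some $S\in\mathcal P$ has $a_S\ne0$, which proves the claim.

*Partition.* Suppose that $\{1,\dots,k\}$ is partitioned into $m$ sets, none containing a member of $\mathcal P$. Then (5.1) and (5.2) give $\liminf v_d\ge1-m/k$.

For (iii) take $s=1$. Some pair lies outside $\mathcal P$, and this pair together with singletons gives $m=k-1$.

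For (ii) we have $|\mathcal P|\le q^{s+1}$, and we use the standard deletion argument. Colour $1,\dots,k$ independently and uniformly with $q$ colours. The expected number of monochromatic members of $\mathcal P$ is $|\mathcal P|q^{-s}\le q$. Fix a colouring with at most $q$ such members, and move one element of each into a class of its own. This gives $m\le2q$.

Taking $\tau$ large in the sequence proves (iii), and proves (ii) for $\theta=1$.

*The case $\theta<1$.* Start from any problem on $R^p$, with values $v,v_d$, and take $F\in\mathcal F$. Let $m_i$ be the $i$-th unit vector of $R^k$, and let $\eta>0$. Define a new problem on $R^p\times R^k$, with the same priors, by the means and covariance matrices of

$$\theta\,(F_i\times\delta_0)+(1-\theta)\,N\big((\mu_i,m_i),\eta I\big).$$

These covariance matrices are positive definite. We mark the quantities of the new problem by a tilde. If $\tilde g\in\tilde{\mathcal G}_d$, then $\tilde g(\cdot,0)\in\mathcal G_d$ and $\tilde J(\tilde g)\ge\theta J(\tilde g(\cdot,0))$. Hence $\tilde v_d\ge\theta v_d$.

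Next write a minimizer of $J$ on $\mathcal G$ as $g_i(x)=\|R_i(x-\mu_i)+c_i\|^2$. For $\gamma>0$ put $M=(1+1/\gamma)\max_i\|c_i\|^2$ and

$$\tilde g_i(x,z)=(1+\gamma)\|R_i(x-\mu_i)+(1-z_i)c_i\|^2+M\sum_{j\ne i}z_j^2.$$

The first term is at least $g_i(x)-Mz_i^2$. When $|T|\ge2$, the second terms for $i\in T$ add up to at least $M\sum_{i\in T}z_i^2$. Thus $\tilde g\in\tilde{\mathcal G}$. Since $\tilde g_i(\mu_i,m_i)=0$, we get $\tilde v\le\theta(1+\gamma)v+O(\eta)$ for fixed $\gamma$. Apply this to the problem constructed above, choosing first $\gamma$ and then $\eta$ small. This gives (2.4). ∎

*Proof of the Corollary.* Since $\sum_{j\ge2}(j-1)/j!=1$, we have $D_{k,s}\le k^s$.

(i) Let $s=\lceil1/\varepsilon\rceil$ and $k>s$. Applying (2.3) with $s+1$ in place of $s$ gives $d(k,\varepsilon)\le k^{s+1}$. As $\varepsilon(s-1)<1$, there is $\beta>0$ with $(1+\varepsilon)(1-1/s)<1-2\beta$. For large $k$, Theorem 2 (ii) with $q=\lfloor\beta k\rfloor$ and small $\delta$ gives $d(k,\varepsilon)>\lfloor\beta k\rfloor^{s+1}$. For $\varepsilon\ge1$, the exact value follows from (2.3) with $s=2$ and from Theorem 2 (iii).

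(ii) Let $s=\lfloor\alpha\rfloor$ and $k>s$. Since $d\ge k^s$, (2.3) bounds the supremum by $1/s$. Since $q=\lceil d^{1/(s+1)}\rceil=o(k)$, (2.4) with $\theta=1$ shows that it is at least $1/s-o(1)$. ∎
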